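# Fixed input/output points in the presence of barriers: how many does a facility need?

Claude

*Autonomous unpublished manuscript*

**Abstract:**
A $u\times v$ shop floor contains non-overlapping, axis-parallel rectangular demand facilities. They are barriers to $L_1$ travel and are served by one supply facility. We ask how much transportation cost is lost if each demand facility receives $k$ input/output (I/O) points before the supply location is known, instead of the best I/O point for that location. Let $L=u+v$, and let the demand weights lie in $[0,1]$ and sum to at most $W\ge1$. In the worst case over layouts and weights, the smallest loss that can be guaranteed is $\Theta(LW)$ for $k=1$. It is $\Theta(L\sqrt W/k^{3/2})$ for $k\ge2$ and $W\ge k\log^4k$. Two opposite vertices of each facility always lose at most $L\sqrt W$. For all four vertices we prove a sharp inequality that does not involve the number of facilities. The exponent $3/2$ comes from the Szemerédi–Trotter theorem.

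**Scope and purpose**
Doors and drop-off stations can be harder to move than the tool crib or parts store that they face. A designer may therefore have to fix them without knowing where material will come from. This paper determines the worst-case cost of doing so. With one I/O point per facility, the loss can grow in proportion to total demand. With two, it grows at most as the square root, and no fixed number improves on that rate.

**Keywords:** I/O point location, Location with barriers, Facility layout, Rectilinear metric, Minimax regret, Pseudolines

## 1. Introduction

The distance between two facilities on a shop floor depends on what stands between them and on where they can be entered. Larson and Li [2] studied rectilinear shortest paths among barriers, and Larson and Sadiq [3] the associated minisum location problem. Kusakari and Nishizeki [5] gave algorithms for a single supply point among rectangles, and Savaş et al. [4] treated a supply facility of finite size. In these models the demand arises at prescribed points. The selection of I/O points for a known layout and known flows has been studied by Montreuil and Ratliff [6] and Kim and Kim [7], among others.

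The closest work to ours is that of Wang et al. [1]. There the barriers are themselves the demand facilities, and their I/O points are optimized together with the supply location. The motivation given is that predetermined I/O points can raise the cost of material handling. Wang et al. show that an optimal I/O point can be found among the vertices of a facility and the points hit by horizontal and vertical probes. However, one facility can have arbitrarily many such candidates, and the right one changes as the supply moves. We know of no earlier bound on the total loss caused by predetermined I/O points.

This paper asks how large that loss is when each facility may have $k$ fixed I/O points. A single facility can suffer a detour comparable to the size of the floor. We show that few facilities can do so at the same time. If I/O points are placed at all vertices, the *squares* of the detours sum to at most $(u^2+v^2)/2$, however many facilities there are. For general $k\ge 2$, we determine the order of the worst-case loss whenever the total demand is at least $k\log^4k$. The upper bounds hold for a supply point and for a rectangular supply facility of any size.

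Several tools are borrowed. The staircases and the sweep of Section 3 follow de Rezende et al. [8]. The use of sorting in Section 5 is a form of the zero–one principle [9]. Tiskin [10] describes distances in string comparison by wires that cross at most once, as we do here for barriers. Our greedy selection of points resembles Thorup's selection of portals [11]. The incidence bound is that of Szemerédi and Trotter [12], as extended to pseudolines in [13, 14], and Section 6 uses the point–line configuration of Elekes [15].

Section 2 formulates the problem and states the main result. Section 3 computes distances from a fixed supply position, and Section 4 treats I/O points at vertices. Section 5 gives an algorithm for $k$ I/O points, and Section 6 constructs layouts on which no plan does substantially better. Section 7 concludes.

## 2. Problem formulation

The floor is $Q=[0,u]\times[0,v]$, and $L=u+v$. The demand facilities $F_1,\dots,F_n\subseteq Q$ are closed axis-parallel rectangles with nonempty, pairwise disjoint interiors. Facility $F_i$ has weight $w_i$, normalized so that $0\le w_i\le1$.

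A *supply position* is one of the following:

1. a point $X\in Q$ that is interior to no facility;
2. a further axis-parallel rectangle $F_0\subseteq Q$, whose interior is disjoint from those of the demand facilities, with an I/O point $X$ on its perimeter.

We denote the position by $X=(x,y)$ in both cases. A path of horizontal and vertical segments is *feasible* if it stays in $Q$ and avoids the interior of every facility, including $F_0$. Travel along perimeters is allowed. Let $d(X,Y)$ be the length of a shortest feasible path from $X$ to $Y$, and let $d(X,D)$ be its minimum over $Y\in D$. With a freely chosen I/O point, as in [1], serving $F_i$ costs $w_i\,d(X,F_i)$.

A *$k$-plan* assigns to each $F_i$ a nonempty set $D_i$ of at most $k$ perimeter points. It may depend on the layout and the weights, but not on the supply position. The *excess* of $F_i$ is

$$e_i(X)=d(X,D_i)-d(X,F_i),$$

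and the *regret* of the plan is $\sup_X\sum_i w_ie_i(X)$. In particular, a designer who adopts the plan and then locates the supply optimally pays at most the regret above the joint optimum of [1].

Let $R_k(W)$ be the supremum, over all layouts of $Q$ and all weights with $\sum_iw_i\le W$, of the least regret of a $k$-plan. The number $n$ is unrestricted. Logarithms are to base 2.

**Theorem 1.** *There are absolute constants $c_0,C>0$ such that the following hold for every $W\ge1$.*

(i) $LW/4\le R_1(W)\le LW$.

(ii) *For every $k\ge2$,*

$$c_0L\left(\frac{\sqrt W}{k^{3/2}}+\frac1k\right)\le R_k(W)\le CL\left(\frac{\sqrt W}{k^{3/2}}+\frac{\log^2k}{k}\right).$$

*In particular, $R_k(W)=\Theta(L\sqrt W/k^{3/2})$ when $k\ge2$ and $W\ge k\log^4k$.*

**Proof of (i).** Any two perimeter points of a facility are at distance at most $L$, which gives the upper bound. For the lower bound, assume $u\ge v$. Stack $\lceil W\rceil$ thin facilities of width $u$, with equal weights summing to $W$. An I/O point with abscissa $t$ has excess at least $t$ for $X=(0,0)$, and at least $u-t$ for $X=(u,0)$. One of these two positions has total weighted excess at least $uW/2\ge LW/4$. ■

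Part (ii) is proved in Sections 5 and 6.

## 3. Distances from a fixed supply position

In this section $X=(x,y)$ is fixed, and $F_0$, if present, is counted as one of the facilities. We study paths that reach a facility through its bottom side. The other sides are handled by rotating the layout.

Write the bottom side of $F_i$ as $I_i\times\{y_i\}$, where $I_i=[l_i,r_i]$, and number the facilities so that $y_1\le\dots\le y_n$. For a 1-Lipschitz function $f$ on $[0,u]$, define

$$T_if(t)=\begin{cases}\min\{f(l_i)+t-l_i,\ f(r_i)+r_i-t\}, & t\in I_i,\\ f(t), & t\notin I_i.\end{cases}$$

The function $T_if$ is 1-Lipschitz, is at least $f$, and equals $f$ outside $(l_i,r_i)$. If $y_m=y_i$ and $m\ne i$, then $T_m$ changes no value on $I_i$, so ties in the numbering are immaterial. For $j\le i\le n+1$ and $s\in[0,u]$, put

$$f_s^{j,i}=T_{i-1}\cdots T_j\,|\cdot-s|,$$

where no operator is applied if $i=j$. Let $j(X)$ be the first index with $y_j\ge y$, or $n+1$ if there is none. We abbreviate $f^i=f_x^{j(X),i}$.

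We next identify a region in which these functions give true distances. Starting at $X$, move right. Whenever the interior of a facility is about to be entered, climb its left side to the top and continue to the right. Stop at the right wall. This is the *right staircase* of $X$, and the *left staircase* is symmetric. Each point $Y$ of either staircase has $d(X,Y)=\|X-Y\|_1$.

For $z\ge y$, let $\beta(z)$ be the largest abscissa reached by the right staircase at heights at most $z$. Let $\alpha(z)$ be the smallest abscissa so reached by the left staircase. Put

$$U(X)=\{(t,z)\in Q:\ z\ge y,\ \alpha(z)\le t\le\beta(z)\}.$$

This set is closed, and its boundary relative to $Q$ lies on the staircases. Hence a facility whose interior meets $U(X)$ is contained in $U(X)$.

**Lemma 1.** *Suppose that $F_i\subseteq U(X)$. Then:*

(a) $d(X,(t,y_i))=y_i-y+f^i(t)$ *for every $t\in I_i$;*

(b) *every other perimeter point of $F_i$ is at distance at least $y_i-y+\min\{f^i(l_i),f^i(r_i)\}$ from $X$.*

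**Proof.** Let $\varphi(\cdot,z)$ be obtained from $|\cdot-x|$ by applying, in order, the operators $T_m$ with $y\le y_m<z$. A feasible vertical segment that contains points at height $y_m$ and above has its abscissa outside $(l_m,r_m)$. Hence $\varphi$ is constant on feasible vertical segments. On a horizontal segment it changes by at most the length of the segment. Since $\varphi(X)=0$,

$$d(X,(t,z))\ge|z-y|+\varphi(t,z).$$

On the bottom side of $F_i$ we have $\varphi=f^i$. At its other perimeter points,

$$\varphi(t,z)\ge T_if^i(t)\ge\min\{f^i(l_i),f^i(r_i)\}.$$

This proves (b) and the lower bound in (a).

We prove the upper bound in (a) by induction on $i$. Drop a vertical segment from $(t,y_i)$ to the lowest point of $U(X)$ with abscissa $t$. That point lies on a staircase. If the segment is feasible, the distance is at most $y_i-y+|t-x|\le y_i-y+f^i(t)$.

Otherwise, let $F_m$ be the highest facility whose interior the segment meets. Then $F_m\subseteq U(X)$ and $j(X)\le m<i$. If $m<m'<i$ and $t\in(l_{m'},r_{m'})$, then $y_m<y_{m'}<y_i$ by disjointness, and the segment would meet the interior of $F_{m'}$. This contradicts the choice of $F_m$, so $f^i(t)=T_mf^m(t)$.

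By induction, (a) holds at both bottom vertices of $F_m$. From either vertex, climb the side of $F_m$, follow its top to abscissa $t$, and go up to $(t,y_i)$. The shorter of the two resulting paths from $X$ has length $y_i-y+T_mf^m(t)$. ■

Let $\delta_i(X)$ be the excess of $F_i$ when $D_i$ consists of its four vertices. For $F_i\subseteq U(X)$, Lemma 1 gives

$$d(X,F_i)=y_i-y+\min_{I_i}f^i,\qquad \delta_i(X)=\min\{f^i(l_i),f^i(r_i)\}-\min_{I_i}f^i. \tag{1}$$

We say that $F_i$ is *entered from below* if some point of $F_i$ nearest to $X$ lies on the bottom side and is not a vertex. If $\delta_i(X)>0$, then $F_i$ is entered from one of the four directions.

**Lemma 2.** *If $F_i$ is entered from below, then $F_i\subseteq U(X)$.*

**Proof.** Let $Z$ be such a nearest point. It suffices to prove $Z\in U(X)$, because the points just above $Z$ then lie both in $U(X)$ and in the interior of $F_i$. We may assume $X\ne Z$. A shortest path $P$ from $X$ to $Z$ meets $F_i$ only at $Z$, so it arrives vertically from below.

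From the vertex $A=(l_i,y_i)$, move down to the bottom wall. Whenever a facility blocks the way, follow its top to the left and then continue down. Call this path $\tau_l$, and define $\tau_r$ symmetrically from $(r_i,y_i)$. Each $Y\in\tau_l$ satisfies

$$d(Y,A)=\|Y-A\|_1<\|Y-Z\|_1.$$

Thus $P$ cannot meet $\tau_l$, for otherwise $A$ would be nearer to $X$ than $Z$ is. Similarly, $P$ does not meet $\tau_r$.

Let $V$ be the part of $Q$ below height $y_i$ and strictly between $\tau_l$ and $\tau_r$. Its relative boundary lies on these two paths and on the bottom side of $F_i$. The path $P$ is in $V$ just before it reaches $Z$, and it meets that boundary nowhere else. Hence $X\in V$, and in particular $y<y_i$.

Suppose that $Z\notin U(X)$. By symmetry, let $Z$ lie to the right of $B=(\beta(y_i),y_i)$. The right staircase is then climbing a facility at $B$, and the points just right of $B$ are interior to that facility. They are therefore not on the bottom side of $F_i$, which forces $\beta(y_i)<l_i$.

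The staircase runs from $X\in V$ to $B\notin V$ with all abscissae less than $l_i$, so it meets $\tau_l$. Following the staircase and then $\tau_l$ leads from $X$ to $A$ by moves up and to the right only. Hence $d(X,A)=\|X-A\|_1<\|X-Z\|_1\le d(X,Z)$, a contradiction. ■

## 4. I/O points at the vertices of the demand facilities

The simplest plans use only vertices and require no computation. Their analysis rests on the fact that a large excess forces a large increase in $\int f^i$, for which there is limited room.

**Theorem 2.** *For every layout and every supply position $X=(x,y)$,*

$$\sum_{i=1}^n\delta_i(X)^2\le 2x(u-x)+2y(v-y)\le\frac{u^2+v^2}{2}.$$

*For every point $X$ interior to the floor, the middle expression is the supremum of the left side over all layouts.*

**Proof.** Let $F_i$ be entered from below. Write $\delta=\delta_i(X)$, and let $t^*$ minimize $f^i$ on $I_i$. By Lemma 2 and (1), both $f^i(l_i)$ and $f^i(r_i)$ are at least $f^i(t^*)+\delta$. Since $f^i$ is 1-Lipschitz, $t^*$ is at least $\delta$ from both ends of $I_i$. It follows that

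$$T_if^i(t^*)\ge f^i(t^*)+2\delta.$$

The difference $f^{i+1}-f^i$ is nonnegative and 2-Lipschitz, so its integral is at least $2\delta^2$.

No operator changes the values at $0$ and $u$. Thus $f^{n+1}(t)\le\min\{x+t,\ 2u-x-t\}$. Summing over the facilities entered from below, we obtain

$$2\sum\delta_i(X)^2\le\int_0^u\big(\min\{x+t,\ 2u-x-t\}-|t-x|\big)\,dt=2x(u-x).$$

The facilities entered from below therefore contribute at most $x(u-x)$, as do those entered from above. Each horizontal direction contributes at most $y(v-y)$. This proves the inequality.

For sharpness, let $\omega>0$ be small, and put $p=\lfloor x/\omega\rfloor-1$ and $q=\lfloor(u-x)/\omega\rfloor-1$. Divide $[x-p\omega,\,x+q\omega]$ into cells of length $\omega$. The function $|\cdot-x|$ has slope $-1$ on the first $p$ cells and $+1$ on the last $q$. While a cell of slope $-1$ is immediately followed by one of slope $+1$, create a facility whose interval is their union. Its operator exchanges the two slopes, so the process creates $pq$ facilities. Make them thin, and stack them upward in order of creation within $\omega/2$ of the top wall.

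Repeat this construction at the other three walls. The four families are disjoint. The set $U(X)$ contains the top family, and the other families do not affect $f^i$ on $[\omega,u-\omega]$. By (1), each facility in the top family has $\delta_i(X)=\omega$, and the same holds for the other families by symmetry. Hence $\sum_i\delta_i(X)^2$ tends to $2x(u-x)+2y(v-y)$ as $\omega\to0$. ■

**Corollary 1.** *Let $\|w\|=(\sum_iw_i^2)^{1/2}$, so that $\|w\|\le\sqrt W$. The plan that uses all four vertices has regret at most $\|w\|\sqrt{(u^2+v^2)/2}$. The plan that uses only the lower left and upper right vertices has regret at most $L\|w\|$.*

**Proof.** The first claim follows from Theorem 2 and the Cauchy–Schwarz inequality. For the second, let $\sigma_i$ be the length of the shorter side of $F_i$. Every vertex is within $\sigma_i$ of a chosen vertex, so $e_i\le\delta_i+\sigma_i$. Also $\sum_i\sigma_i^2\le uv$, because the interiors are disjoint. Therefore

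$$\Big(\sum_ie_i^2\Big)^{1/2}\le\sqrt{(u^2+v^2)/2}+\sqrt{uv}\le u+v,$$

and the Cauchy–Schwarz inequality applies again. ■

The constant for four vertices is best possible, since all the $\delta_i$ are equal in the construction above.

## 5. Location of $k$ I/O points on each demand facility

We now allow the plan to adapt to the layout. From here on, indices and the definition of $j(X)$ refer to demand facilities only. For $j\le i$, call $D\subseteq I_i$ an *$\varepsilon$-cover for $(j,i)$* if

$$\min_Df_s^{j,i}\le\min_{I_i}f_s^{j,i}+\varepsilon\qquad\text{for all }s\in[0,u].$$

The definition concerns sources at a single height. The next lemma shows that it also covers lower sources and supply facilities of finite size.

**Lemma 3.** *Let $F_i$ be entered from below for the supply position $X$. Let $j(X)\le j\le i$, and let $D$ be an $\varepsilon$-cover for $(j,i)$. Then $d(X,D\times\{y_i\})\le d(X,F_i)+\varepsilon$.*

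**Proof.** If $F_0$ is present, its bottom side is at height at most $y$. Its operator is therefore either unused in Section 3 or may be applied first. In all cases the function of Lemma 1 has the form $T_{i-1}\cdots T_jg$, with $g$ 1-Lipschitz.

We have $g=\min_s\{g(s)+|\cdot-s|\}$. Each operator commutes with pointwise infima and with the addition of constants, so

$$T_{i-1}\cdots T_jg=\min_s\{g(s)+f_s^{j,i}\}.$$

The minimum is attained because $f_s^{j,i}(t)$ is 1-Lipschitz in $s$. Choose $s$ and $t\in I_i$ to minimize $g(s)+f^{j,i}_s(t)$. Some point of $D$ comes within $\varepsilon$ of this minimum for the same $s$. The claim follows from Lemmas 1 and 2. ■

A cover can be found greedily. Write $f_s=f_s^{j,i}$, and start with $s_0=0$. Given $s_m$, let $t_m$ be the leftmost minimizer of $f_{s_m}$ on $I_i$. Let $s_{m+1}$ be the least $s\in[s_m,u]$ for which

$$f_s(t_m)-\min_{I_i}f_s\ge\varepsilon,$$

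and stop if there is none. The left side is 2-Lipschitz in $s$ and vanishes at $s_m$, so the procedure terminates. The points $t_0,t_1,\dots$ form an $\varepsilon$-cover. Let $\kappa(j,i,\varepsilon)$ be their number.

To bound how often this number is large, we use the following result. An *arrangement of pseudolines* is a family of graphs of continuous functions on $\mathbb R$, any two of which meet exactly once and cross there.

**Szemerédi–Trotter theorem for pseudolines** [12–14]. *In an arrangement of $M$ pseudolines, for every $q\ge2$, the number of points lying on at least $q$ of them is $O(M^2/q^3+M/q)$.*

**Lemma 4.** *For every $j$, every $\varepsilon>0$ and every integer $k\ge3$, the number of indices $i\ge j$ with $\kappa(j,i,\varepsilon)>k$ is*

$$O\left(\frac{u^2}{\varepsilon^2k^3}+\frac{u}{\varepsilon k}\right),$$

*with an absolute implied constant.*

**Proof.** Call such an index *bad*. If $\varepsilon>u$ there are none, so assume $\varepsilon\le u$. The proof has four steps.

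*Step 1: barriers as sorting operations.* Put $\lambda_j(t)=t$ on $[0,u]$. Obtain $\lambda_{i+1}$ from $\lambda_i$ by rearranging its values on $I_i$ in decreasing order. Apart from finitely many points, each $\lambda_i$ is a bijection of $[0,u]$ made of linear pieces of slope $\pm1$. Indeed, the rearrangement cuts pieces at $l_i$ and $r_i$, reorders those inside $I_i$, and gives each of them slope $-1$.

We claim that

$$f_s^{j,i}\text{ has slope }+1\text{ where }\lambda_i>s,\text{ and slope }-1\text{ where }\lambda_i<s. \tag{2}$$

This is clear for $i=j$. The operator $T_i$ keeps the values at $l_i$ and $r_i$, and places all the positive slope on $I_i$ before all the negative slope. The rearrangement has the same effect, so (2) follows by induction.

Call a value $a\in[0,u]$ a *wire*, and call $\lambda_i^{-1}(a)$ its position at stage $i$. We disregard the finitely many wires that ever occupy an endpoint of a piece or of an interval $I_i$. Two wires change order from stage $i$ to stage $i+1$ exactly when both lie in $I_i$ with the smaller on the left. We then say that they *cross at $i$*. Afterwards the smaller wire stays on the right, so two wires cross at most once.

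*Step 2: a bad index gives $k$ mutually crossing sets of wires.* For bad $i$, the greedy procedure produces $s_0<\dots<s_k$ and $t_0,\dots,t_k$. For $0\le m<k$, its choices imply

$$\big[f_{s_m}(t_{m+1})-f_{s_m}(t_m)\big]-\big[f_{s_{m+1}}(t_{m+1})-f_{s_{m+1}}(t_m)\big]\ge\varepsilon.$$

By (2), the left side equals

$$2\int_{t_m}^{t_{m+1}}\mathbf 1\{s_m<\lambda_i(t)<s_{m+1}\}\,dt.$$

Hence $t_m<t_{m+1}$. Moreover, the set $A_m$ of wires in $(s_m,s_{m+1})$ whose positions at stage $i$ lie in $(t_m,t_{m+1})$ has measure at least $\varepsilon/2$. The sets $A_0,\dots,A_{k-1}$ increase in both value and position. Thus any two wires from different sets cross at $i$.

*Step 3: sampling.* Choose $M=\lceil2u/\varepsilon\rceil\le3u/\varepsilon$ wires independently and uniformly. For a bad index, each $A_m$ is missed with probability at most $1/e<0.4$. By Markov's inequality, at least $q=\lceil k/2\rceil$ of the sets are hit with probability at least $1/5$. We can therefore fix $M$ distinct wires such that, for at least one fifth of the bad indices $i$, some $q$ of these wires cross pairwise at $i$.

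*Step 4: drawing the sampled wires.* Draw the wires stage by stage, representing an exchange of two neighbours by a simple crossing. Call an exchange *legal* if the smaller wire is on the left beforehand. Each stage can be carried out by legal exchanges.

At a stage found in Step 3, let $a_1<\dots<a_q$ be the pairwise crossing wires. They stand in this order from left to right. We show how to draw them through one point. Consider another sampled wire $b$ positioned between $a_m$ and $a_{m+1}$. Call it *high* if $b>a_m$ and *low* otherwise.

- Move the high wires, leftmost first, to just before $a_1$. Such a wire $b$ passes only $a_1,\dots,a_m$ and low wires in the same or earlier gaps. All of these are at most $a_m<b$.
- Move the low wires, rightmost first, to just after $a_q$. Such a wire $b$ passes only $a_{m+1},\dots,a_q$, all of which exceed $b$.

All these exchanges are legal. The wires $a_1,\dots,a_q$ are now consecutive, and we reverse them by drawing them through a common point. We complete the stage by legal exchanges.

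After the last stage, sort all $M$ wires into decreasing order by legal exchanges. Every pair has now crossed exactly once, so the drawing is an arrangement of $M$ pseudolines. It has a distinct point on $q$ pseudolines for at least one fifth of the bad indices. The Szemerédi–Trotter theorem gives the stated bound. ■

The plan must work for supply positions at all heights, and the relevant tolerance varies with the height. We therefore divide the available I/O points among several tolerances. Put $H=\lceil3\log k\rceil$, and define

$$\varepsilon_h=\frac{2^hL}{k^{3/2}\sqrt W}\quad(0\le h\le H),\qquad k_h=\left\lfloor\frac{k}{64}\left(2^{-h/4}+\frac1H\right)\right\rfloor\quad(0\le h<H).$$

Let $k_*$ be an absolute constant such that $k\ge192H$ for all $k\ge k_*$.

**Algorithm 1** (for $k\ge k_*$).

*Step* 1: Put the four vertices of $F_i$ into $D_i$, for each $i$.

*Step* 2: For each $i$ and each $h<H$, find the largest $j\le i$ with $\kappa(j,i,\varepsilon_h)\le k_h$. If it exists, add the corresponding greedy cover to $D_i$, on the bottom side of $F_i$.

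*Step* 3: Repeat Step 2 for the other three sides, rotating the layout and renumbering.

Since $\sum_h2^{-h/4}<7$, we have $\sum_hk_h\le k/8$. Each facility thus receives at most $4+k/2\le k$ points.

**Proof of the upper bound in Theorem 1(ii).** For $2\le k<k_*$ the bound follows from Corollary 1. For $k\ge k_*$, use Algorithm 1. We have $k_h\ge3$ and

$$k_h\ge\frac{k}{128}\max\{2^{-h/4},\,1/H\}. \tag{3}$$

Fix a supply position $X$, and let $N_h$ be the number of facilities with $e_i(X)>\varepsilon_h$. Such a facility has $\delta_i(X)>0$, so it is entered from some direction, say from below. If $\kappa(j(X),i,\varepsilon_h)\le k_h$, then Step 2 selected an index $j\ge j(X)$, and Lemma 3 would give $e_i(X)\le\varepsilon_h$. Hence $\kappa(j(X),i,\varepsilon_h)>k_h$. Applying Lemma 4 in each of the four directions, we obtain

$$\varepsilon_hN_h=O\left(\frac{L^2}{\varepsilon_hk_h^3}+\frac{L}{k_h}\right).$$

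Every number $\eta\ge0$ satisfies

$$\eta\le\varepsilon_0+\sum_{h<H}\varepsilon_h\mathbf 1\{\eta>\varepsilon_h\}+\frac{\eta^2}{\varepsilon_H}.$$

Apply this to each $e_i(X)$. Using $w_i\le1$, $e_i\le\delta_i$ and Theorem 2, we get

$$\sum_iw_ie_i(X)\le W\varepsilon_0+\sum_{h<H}\varepsilon_hN_h+\frac{L^2}{\varepsilon_H}.$$

By (3),

$$\sum_{h<H}\varepsilon_hN_h=O\left(\frac{L^2}{\varepsilon_0k^3}\sum_{h}2^{-h/4}+\frac{LH^2}{k}\right).$$

Finally, $\varepsilon_H\ge k^3\varepsilon_0$, and $W\varepsilon_0=L^2/(\varepsilon_0k^3)=L\sqrt W/k^{3/2}$. This proves the bound. ■

Algorithm 1 needs a number of arithmetic operations polynomial in $n$ and $k$. It makes $O(n^2H)$ greedy runs, each of which can be stopped after $k_h+1$ points. Each sorting operation adds at most two pieces, so $\lambda_i$ has $O(n)$ pieces. By (2), $f_s$ is minimized on $I_i$ at an end of $I_i$, at an end of a piece, or at the position of wire $s$. Consequently $[0,u]$ splits into $O(n)$ intervals on each of which $f_s(t_m)-\min_{I_i}f_s$ is a maximum of $O(n)$ linear functions of $s$. The next value $s_{m+1}$ can be found by inspecting these intervals.

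## 6. Layouts with large regret

Lemma 4 turns a layout into an arrangement of pseudolines. We now reverse the process, starting from an arrangement with many points of high multiplicity.

**Lemma 5.** *For all integers $k,\mu\ge1$, there is a layout of at most $81k^3\mu$ facilities, $\mu$ of them marked, with the following property. For every $k$-plan, some supply point gives the marked facilities a total excess of at least*

$$\frac{L}{48k}\max\left\{1,\ \frac13\sqrt{\frac{\mu}{2k}}\right\}.$$

*The property persists if further facilities are placed above all the others.*

**Proof.** Assume $u\ge v$. Put $K=2k$, $a=\lceil\sqrt{\mu/K}\,\rceil$ and $b=\lceil\mu/a\rceil$. In an auxiliary $(\xi,\zeta)$-plane, mark $\mu$ points of the grid $\{0,\dots,a-1\}\times\{0,\dots,b-1\}$. Through each marked point draw, for $c=0,\dots,K$, the line of slope $-c$. Call $c$ the *class* of that line.

On a line of class $c$, the quantity $\zeta+c\xi$ is a constant integer between $0$ and $b-1+c(a-1)$. Each class therefore has at most $b+K(a-1)\le3\sqrt{\mu K}$ lines. It also has at most $\mu$ lines. The total number $M$ of lines satisfies

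$$3\le M\le3k\min\{\mu,\ 3\sqrt{2k\mu}\}. \tag{4}$$

List the lines from bottom to top at a very negative value of $\xi$. The classes then appear in increasing order. Process the intersection points in order of $\xi$, breaking ties arbitrarily. When a point is processed, the lines through it are consecutive in the list and have strictly increasing classes. Passing the point reverses their order.

Let $\omega=u/(M+2)$, and associate the $p$th place in the list with the cell $[p\omega,(p+1)\omega]$. For the $i$th intersection point, create a facility $F_i$ whose interval $I_i$ is the union of the cells of the lines through that point. Make the facilities thin and stack them upward in this order, with none touching another or a wall. Mark those that correspond to marked points. By (4), there are at most $M^2/2\le81k^3\mu$ facilities.

For $c=1,\dots,K$, let $s_c$ be the abscissa that initially separates the cells of class $c-1$ from those of class $c$. Let $X_c=(s_c,0)$. The bottom wall is unobstructed, so $U(X_c)=Q$.

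By induction on $i$, the function $f^{1,i}_{s_c}$ has slope $-1$ on the cells that hold lines of class less than $c$, and slope $+1$ on the other cells. Indeed, on $I_i$ the negative slopes precede the positive ones, so $T_i$ reverses their order, just as the lines are reversed.

At a marked facility, the $K+1$ cells hold the classes $0,\dots,K$ in order. Hence, on $I_i$,

$$f^{1,i}_{s_c}(t)=\text{constant}+|t-l_i-c\omega|.$$

By Lemma 1, an I/O point $(t,y_i)$ has excess $|t-l_i-c\omega|$ for $X_c$. Any I/O point off the bottom side has excess at least $\omega$. A single I/O point therefore has excess less than $\omega/2$ for at most one value of $c$.

Under any $k$-plan, each marked facility thus has excess at least $\omega/2$ for at least $k$ of the $2k$ supply points. By averaging, some $X_c$ gives a total excess of at least

$$\frac{\mu\omega}{4}\ge\frac{\mu L}{16M}.$$

The stated bound follows from (4). Facilities added above the others change neither $U(X_c)$ nor the functions used. ■

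**Proof of the lower bound in Theorem 1(ii).** Apply Lemma 5 with $\mu=\lfloor W\rfloor\ge W/2$. Give weight $1$ to the marked facilities and weight $0$ to the others. ■

Zero weights are not essential. Halving the marked weights and giving the others sufficiently small positive weights changes the bound by only a factor of two. The square-root rate also holds when all weights are equal.

**Corollary 2.** *Let $k\ge2$ and $n\ge81k^3$. Over layouts of $n$ facilities with unit weights, the worst-case regret of the best $k$-plan is $\Omega(L\sqrt n/k^3)$ and is at most $L\sqrt n$. For each fixed $k\ge2$ it is therefore $\Theta(L\sqrt n)$.*

**Proof.** Apply Lemma 5 with $\mu=\lfloor n/(81k^3)\rfloor$, and add facilities above the others until there are $n$. The upper bound is Corollary 1. ■

## 7. Conclusion

We have bounded the cost of fixing I/O points before the supply facility is located. Passing from one I/O point per facility to two reduces the worst-case loss from order $LW$ to order $L\sqrt W$, and two opposite vertices suffice. Further points reduce it at the rate $k^{-3/2}$ as long as $W\ge k\log^4k$. The method is to treat each barrier as a sorting operation on wires that cross at most once. A facility that needs many I/O points then corresponds to a point of high multiplicity in an arrangement of pseudolines.

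Two gaps remain. For small $W$, the bounds of Theorem 1(ii) differ by a factor of up to $O(\log^2k)$. For equal weights, the dependence on $n$ is settled, but we have placed the dependence on $k$ only between $k^{-3}$ and $k^{-3/2}$ for large $n$. It would also be of interest to treat facilities of arbitrary orientation, for which the staircase arguments of Section 3 do not apply.
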